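# Rigidity of the equivalence between tails, Grand Lebesgue Spaces and Orlicz norms under linear and coarse Lipschitz maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a rearrangement invariant Banach function space on $[0,1]$ with the Fatou property coincides with a Grand Lebesgue Space $G\psi$ as soon as it is isomorphic, uniformly homeomorphic, or merely quasi-isometric to it. This limits every extension of the equivalence between tails, moments and Orlicz norms. Let $p\ln\psi(p)$ be convex on $[1,b)$ and let $\psi(p)\to\infty$ as $p\to b$. Then $G\psi$ is quasi-isometric to a Banach function space defined by a tail bound if and only if $b=\infty$ and $\psi(p)\le\exp(e^{Cp})$ for some $C$. For every such $\psi$ with $b<\infty$, and for examples arbitrarily close to the double exponential threshold, $G\psi$ is not even a coarse Lipschitz retract of an Orlicz space on $[0,1]$.

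## 1. Notation. Earlier results. Statement of the problem.

Let $(\Omega,\mathbf P)$ be $[0,1]$ with Lebesgue measure. For a real random variable $\xi$ put
$$|\xi|_p=(\mathbf E|\xi|^p)^{1/p},\qquad T_\xi(u)=\mathbf P(|\xi|>u).$$
For $1<b\le\infty$, let $\Psi(b)$ be the set of continuous functions $\psi$ on $[1,b)$, normalized by $\inf\psi=1$, for which $h(p)=p\ln\psi(p)$ is convex. The Grand Lebesgue Space $G\psi$ has the norm
$$\|\xi\|_{G\psi}=\sup_{1\le p<b}\frac{|\xi|_p}{\psi(p)}.$$
Call $\psi$ *proper* if $\psi(p)\to\infty$ as $p\to b$. Otherwise $G\psi=L_b$. For proper $\psi$ define
$$h^*(y)=\sup_{1\le p<b}(py-h(p)),\qquad N_\psi(u)=e^{h^*(\ln u)}=\sup_{1\le p<b}\Big(\frac{u}{\psi(p)}\Big)^p,$$
and let $L(N_\psi)$ be the Orlicz space with the Luxemburg norm.

Kozachenko, Ostrovsky and Sirota [12], continuing [13], compare three properties:
$$\xi\in L(N_\psi);\qquad \xi\in G\psi;\qquad \exists K\ \forall u>0:\ T_\xi(Ku)\le 1/N_\psi(u).\tag{1.1}$$
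They give sufficient conditions for their equivalence when $b=\infty$. For $b<\infty$ they note that it can fail, and ask for the correct correspondence.

One might hope to extend the equivalence by choosing a different Young function or tail bound, and by transforming $\xi$, linearly or not, before testing it. The following definitions make this precise.

An *r.i. space* is a rearrangement invariant Banach function space on $[0,1]$ in the sense of [3]. In particular it has the Fatou property. We normalize $\|1\|=1$, and $X=Y$ means equality with equivalent norms. An r.i. space is a *tail space* if, for some function $R$, its norm is equivalent to
$$\inf\{K>0:\ T_\xi(Ku)\le R(u)\ \text{ for all }u>0\}.\tag{1.2}$$

A map $\Phi$ between Banach spaces is *coarse Lipschitz* if $\|\Phi x-\Phi x'\|\le L\|x-x'\|+L$ for some $L$. The space $X$ is a *coarse retract* of $Y$ if there are coarse Lipschitz maps $\Phi:X\to Y$ and $\Theta:Y\to X$ with $\sup_x\|\Theta\Phi x-x\|<\infty$. If also $\sup_y\|\Phi\Theta y-y\|<\infty$, the spaces are *quasi-isometric*. Complemented subspaces are coarse retracts. Isomorphic spaces are quasi-isometric, and so are uniformly homeomorphic ones [4, Chapter 1].

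**Our purpose is to show that this freedom gains nothing: an r.i. space which is quasi-isometric to $G\psi$ is equal to $G\psi$.**

This is Theorem 4.1. Theorem 4.2 lists all r.i. coarse retracts of $G\psi$ for proper $\psi$ with $b=\infty$. Section 5 derives the obstructions for tail spaces and Orlicz spaces.

The closest earlier results concern linear isomorphisms of separable spaces. Johnson, Maurey, Schechtman and Tzafriri [9] and Kalton [11] proved uniqueness of the r.i. structure for wide classes of such spaces; see also Hernández and Kalton [7]. Uniqueness fails in general [9]. For proper $\psi$ the space $G\psi$ is not separable, and an isomorphism need not preserve the closure of the bounded functions. Particular nonseparable pairs on $(0,\infty)$ were distinguished in [2].

Our linearization follows Heinrich and Mankiewicz [6] and Johnson, Maurey and Schechtman [8]. Lemmas 3.2 and 3.3 are versions of the classical alternative between Euclidean and disjoint behavior [5, 9, 11]. The new step is the first half of Proposition 4.1, which prevents an equivalence from concentrating on events of small probability.

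Below, $n$ always denotes a power of two. Constants do not depend on $n$, and we do not optimize them.

## 2. Three spaces generated by one function.

For an r.i. space $X$, let $X'$ be its associate space and let $\varphi_X(t)=\|1_{[0,t]}\|_X$. Identify $a\in\mathbb R^n$ with the step function equal to $a_i$ on $((i-1)/n,i/n]$. Write $X_n$ for $\mathbb R^n$ with the norm of $X$, and $\mathbf E_n$ for the conditional expectation onto it.

We use the following standard facts [3, Chapters 1, 2].

- We have $|\xi|_1\le\|\xi\|_X\le|\xi|_\infty$, $X''=X$ and $\varphi_X(t)\varphi_{X'}(t)=t$. Also $\varphi_X(0+)=0$ unless $X=L_\infty$.
- The operator $\mathbf E_n$ is a contraction, and $(X')_n$ is the dual of $X_n$. By the Fatou property, $\|\mathbf E_n\xi\|_X\to\|\xi\|_X$. Hence it suffices to compare r.i. norms on dyadic step functions.
- If $X\ne L_1$, then $X$ is the dual of the closure of $L_\infty$ in $X'$.

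We also need
$$\mathbf E[(\mathbf E_nf)g]\to\mathbf E[fg],\qquad f\in X,\ g\in X'.\tag{2.1}$$
The integrands converge almost surely. They are uniformly integrable, since the Hardy–Littlewood inequality and Hardy's lemma bound the integral of their modulus over $A$ by $\int_0^{\mathbf P(A)}f^*g^*$. Here the stars denote decreasing rearrangements.

Let $\psi$ be proper. Put
$$|\xi|_{(p)}=\sup_{\mathbf P(B)>0}\mathbf P(B)^{1/p-1}\,\mathbf E|\xi|1_B,\qquad \|\xi\|_{W\psi}=\sup_{1\le p<b}\frac{|\xi|_{(p)}}{\psi(p)}.$$
The quantity $|\xi|_{(p)}$ increases with $p$. For $p>1$ it lies between $\sup_u uT_\xi(u)^{1/p}$ and $p/(p-1)$ times this supremum. Therefore $W\psi$ is the tail space with $R=1/N_\psi$, and it expresses the third property in (1.1). Directly from the definitions,
$$\|\xi\|_{W\psi}\le\|\xi\|_{G\psi}\le\|\xi\|_{L(N_\psi)}.\tag{2.2}$$
All three spaces have the fundamental function $\varphi(t)=\sup_p t^{1/p}/\psi(p)$.

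For an r.i. space $Y$ we measure the size of maxima on small events by
$$\kappa_Y(k,\alpha)=\sup\Big\{\big\|1_A\max_{j\le k}|\xi_j|\big\|_Y:\ \|\xi_j\|_Y\le1,\ \mathbf P(A)\le\alpha\Big\},\qquad \kappa_Y(k)=\lim_{\alpha\downarrow0}\kappa_Y(k,\alpha).$$

**Lemma 2.1.** *Let $\psi\in\Psi(b)$ be proper, and let $Y$ be one of $L(N_\psi)$, $G\psi$, $W\psi$. Then, with $1/\infty=0$,*
$$\kappa_Y(k)\le2k^{1/b},\qquad \varphi_Y(t)=o(t^{1/b})\quad(t\to0).$$
*In particular $\kappa_Y(k)\varphi_Y(1/k)\to0$, and $Y\ne L_2$.*

**Proof.** Fix $1<q<r<b$. We have
$$t^{-1/b}\varphi(t)\le\max\Big\{t^{1/q-1/b},\ \sup_{p\ge q}\frac1{\psi(p)}\Big\}.$$
Letting $t\to0$ and then $q\to b$ proves the assertion about $\varphi_Y$.

Suppose that $\xi$ vanishes outside an event of probability at most $\alpha$, where $\alpha^{1/q-1/r}\psi(r)\le1$. For $p\le q$,
$$|\xi|_p/\psi(p)\le|\xi|_q\le\alpha^{1/q-1/r}|\xi|_r\le|\xi|_r/\psi(r).$$
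So only the exponents $p\ge q$ matter in $\|\xi\|_{G\psi}$. The $L_p$ norm of a maximum of $k$ functions is at most $k^{1/p}$ times the largest of their norms. Thus $\kappa_{G\psi}(k)\le k^{1/q}$.

Both inequalities hold for $|\cdot|_{(p)}$ as well. For the second, split $B$ according to which function is largest and use $\sum_j\mathbf P(B_j)^{1-1/p}\le k^{1/p}\mathbf P(B)^{1-1/p}$. Hence $\kappa_{W\psi}(k)\le k^{1/q}$.

If $v^{r-q}\ge\psi(r)^r$, only the exponents $p\ge q$ matter in $N_\psi(v)$. Consequently
$$N_\psi(\lambda u)\le\lambda^qN_\psi(u)+C_q,\qquad 0<\lambda\le1,\ u\ge0.\tag{2.3}$$
For $\xi_j$ in the unit ball of $L(N_\psi)$ this gives
$$\mathbf E\,1_AN_\psi\big(\lambda\max_j|\xi_j|\big)\le k\lambda^q+C_q\mathbf P(A),$$
so $\kappa_{L(N_\psi)}(k)\le(2k)^{1/q}$. Now let $q\to b$. Finally, $Y\ne L_2$ because $\kappa_{L_2}(k)\varphi_{L_2}(1/k)=1$. ∎

## 3. Auxiliary estimates for traces.

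Let $X,Y$ be r.i. spaces. An *$X$-system of length $n$ in $Y$* is a family $f_i\in Y$, $g_i\in Y'$, $i\le n$, such that
$$\Big\|\sum a_if_i\Big\|_Y\le\|a\|_X,\qquad \Big\|\sum a_ig_i\Big\|_{Y'}\le\|a\|_{X'},\qquad a\in\mathbb R^n.$$
Equivalently, the operators
$$U:X_n\to Y,\quad Ua=\sum a_if_i,\qquad V:Y\to X_n,\quad V\xi=(n\,\mathbf E\xi g_i)_{i\le n}$$
are contractions. The *trace* of the system is $\sum\mathbf Ef_ig_i=\tau(VU)$, where $\tau$ is the trace of a matrix divided by its size. Multiplying all the functions by the indicator of one event gives another system.

Write $X\prec Y$ if, for some $c>0$ and every $n$, there is an $X$-system of length $n$ in $Y$ with trace at least $c$. This relation is unaffected by equivalent r.i. renormings.

Krivine's form of Grothendieck's inequality [14, Theorem 1.f.14] states that an operator $U$ between Banach lattices satisfies
$$\Big\|\Big(\sum|Ux_i|^2\Big)^{1/2}\Big\|\le K_G\|U\|\,\Big\|\Big(\sum|x_i|^2\Big)^{1/2}\Big\|,$$
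where $K_G<2$. Hence every system satisfies
$$\Big\|\Big(\sum a_i^2f_i^2\Big)^{1/2}\Big\|_Y\le2\|a\|_X,\qquad \Big\|\Big(\sum a_i^2g_i^2\Big)^{1/2}\Big\|_{Y'}\le2\|a\|_{X'}.\tag{3.1}$$
In particular $S_f=(\sum f_i^2)^{1/2}$ and $S_g=(\sum g_i^2)^{1/2}$ have norm at most 2 in $Y$ and $Y'$ respectively.

The first lemma is a trace version of the linearization in [8]. We include the proof.

**Lemma 3.1.** *If $X$ is a coarse retract of $Y$, then $X\prec Y$.*

**Proof.** Let $L$ serve for both $\Phi$ and $\Theta$, and fix $n$. Let $\widehat Y$ be the ultrapower of $Y$ along a free ultrafilter on $\mathbb N$. Taking limits along this ultrafilter, set
$$\widehat\Phi(a)=(\Phi(ka)/k)_k,\qquad \widehat\Theta((y_k)_k)=\lim_k\mathbf E_n\Theta(ky_k)/k.$$
These are well defined $L$-Lipschitz maps $X_n\to\widehat Y\to X_n$, and their composition is the identity.

Fix $\varepsilon>0$ and let $Q=[0,1]^n$. Convolve $\widehat\Phi$ with a smooth probability kernel of small support, and replace the integral by a fine Riemann sum. This gives a $C^1$ map $\Phi_1$ with values in a finite-dimensional subspace $H_0$, such that
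$$\|D\Phi_1\|\le2L,\qquad \|\Phi_1-\widehat\Phi\|\le\varepsilon\quad\text{on }Q.$$
For each finite-dimensional subspace $H\supset H_0$, convolution on $H$ gives an $L$-Lipschitz $C^1$ map $\Theta_H:H\to X_n$ within $\varepsilon$ of $\widehat\Theta$.

On $Q$ we have $\|\Theta_H\Phi_1(a)-a\|_X\le(L+1)\varepsilon$. Choose $\varepsilon$ so that this bounds each coordinate of the difference by $1/4$. Then the $i$-th partial derivative of the $i$-th coordinate of $\Theta_H\Phi_1$ has integral at least $1/2$ over $Q$. So at some $a_H\in Q$ the derivatives
$$U_H=D\Phi_1(a_H),\qquad V_H=D\Theta_H(\Phi_1(a_H))$$
satisfy $\tau(V_HU_H)\ge1/2$.

All the $U_H$ take values in $H_0$. A pointwise cluster point along the directed set of subspaces $H$ therefore gives linear maps $\widehat U:X_n\to\widehat Y$ and $\widehat V:\widehat Y\to X_n$ with
$$\|\widehat U\|\le2L,\qquad\|\widehat V\|\le L,\qquad\tau(\widehat V\widehat U)\ge1/2.$$

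To return to $Y$, represent $\widehat U$ by operators $U_k:X_n\to Y$ of norm at most $3L$. Let $\nu>0$ be the supremum of $\operatorname{tr}(VU_k)$ over all $k$ and all contractions $V:Y\to X_n$. By trace duality, each $U_k$ has nuclear norm at most $\nu$.

Take a finite subset $\Gamma$ of the unit ball of $X_n^*$ whose convex hull contains the ball of radius $1/2$. We can then write
$$U_k=\sum_{e\in\Gamma}e\otimes y_{e,k},\qquad\sum_{e\in\Gamma}\|y_{e,k}\|\le3\nu.$$
This representation passes to the ultrapower, and gives $n/2\le\operatorname{tr}(\widehat V\widehat U)\le3L\nu$. Hence there are contractions $U:X_n\to Y$ and $V:Y\to X_n$ with $\tau(VU)\ge1/(21L^2)$.

It remains to represent the coordinates of $V$ by elements of $Y'$. This is automatic if $Y=L_1$. Otherwise $Y=Z^*$, where $Z$ is the closure of $L_\infty$ in $Y'$. By the principle of local reflexivity [10], a finite-dimensional subspace of $Z^{**}$ can be mapped linearly into $Z$, with norm at most 2, preserving its action on a prescribed finite-dimensional subspace of $Z^*$. Apply this to the span of the coordinates of $V$ and to $U(X_n)$. After division by 2 we obtain a system with trace at least $1/(42L^2)$. ∎

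**Lemma 3.2.** *Let $X\ne L_2$ and $\delta>0$. There are $M$ and $n_0$, depending only on $X$ and $\delta$, such that every $X$-system of length $n\ge n_0$ in any r.i. space satisfies*
$$\mathbf E\sum_i|f_ig_i|\le\delta+M\,\mathbf E\max_i|f_ig_i|.$$

**Proof.** Put $\varepsilon=\delta/12$. If both $\|\cdot\|_X$ and $\|\cdot\|_{X'}$ dominated a positive multiple of $|\cdot|_2$, duality would give $X=L_2$. So there is $a\in\mathbb R^{n_0}$ with
$$|a|_2=1,\qquad\min(\|a\|_X,\|a\|_{X'})\le\varepsilon.$$
Regard this step function as a vector of $\mathbb R^n$, and put $\eta=\varepsilon^2/|a|_4^4$.

At a point where $S_fS_g>0$, define
$$u_i=|f_i|/S_f,\qquad v_i=|g_i|/S_g,\qquad I=\{i:u_iv_i\le\eta\},$$
$$w_i=\min(u_i,v_i)^2,\qquad s=\Big(\sum_{i\in I}w_i\Big)^{1/2}.$$
Elsewhere take $I=\emptyset$ and $s=0$. The Cauchy–Schwarz inequality gives $\sum_Iu_iv_i\le\sqrt2\,s$. Since $\sum u_iv_i\le1$, at most $1/\eta$ indices have $u_iv_i>\eta$. Thus
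$$\sum_i|f_ig_i|\le\sqrt2\,sS_fS_g+\eta^{-1}\max_i|f_ig_i|.\tag{3.2}$$

For a uniformly random permutation $\pi$, put $Q_\pi=\sum_Ia_{\pi(i)}^2w_i$. Its mean over $\pi$ is $s^2$. The variables $a_{\pi(i)}^2$ are exchangeable with constant sum, so their covariances are nonpositive. Since $w_i\le\eta$ on $I$,
$$\operatorname{Var}_\pi Q_\pi\le|a|_4^4\sum_Iw_i^2\le\varepsilon^2s^2.$$
For $s>0$ we have $|\sqrt{Q_\pi}-s|\le|Q_\pi-s^2|/s$. Hence the mean of $\sqrt{Q_\pi}$ over $\pi$ is at least $s-\varepsilon$.

On the other hand,
$$S_fS_g\sqrt{Q_\pi}\le\min\Big\{S_g\Big(\sum a_{\pi(i)}^2f_i^2\Big)^{1/2},\ S_f\Big(\sum a_{\pi(i)}^2g_i^2\Big)^{1/2}\Big\}.$$
By (3.1), the left side has expectation at most $4\varepsilon$ for every $\pi$. As $\mathbf ES_fS_g\le4$, we get $\mathbf E\,sS_fS_g\le8\varepsilon$. Now (3.2) proves the lemma with $M=1/\eta$. ∎

**Lemma 3.3.** *Let $X\prec Y$ and $X\ne L_2$. There is $K$ such that, for every large power of two $k$, some disjointly supported $z_1,\dots,z_k\in Y$ satisfy*
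$$K^{-1}\|a\|_X\le\Big\|\sum a_iz_i\Big\|_Y\le K\|a\|_X,\qquad a\in\mathbb R^k.\tag{3.3}$$
*Consequently, $X\prec L_b$ with $1\le b\le\infty$ is possible only for $X=L_2$ or $X=L_b$.*

**Proof.** By Lemma 3.2 there is $\gamma>0$ such that, for all large $n$, some system has $\mathbf E\max|f_ig_i|\ge\gamma$. Partition $\Omega$ into events $B_i$ on which the maximum is attained at $i$. The numbers $c_i=\mathbf E|f_ig_i|1_{B_i}$ satisfy
$$\sum c_i\ge\gamma,\qquad c_i\le\varphi_X(1/n)\varphi_{X'}(1/n)=1/n.$$
So $J=\{i:c_i\ge\gamma/(2n)\}$ has at least $\gamma n/2$ elements.

Put $z_i=|f_i|1_{B_i}$. By (3.1), $\|\sum a_iz_i\|_Y\le2\|a\|_X$. If $a$ is supported on $J$ and $d\in\mathbb R^n$ has $\|d\|_{X'}\le1$, then (3.1) also gives
$$\frac\gamma{2n}\sum|a_id_i|\le\sum|a_id_i|c_i\le2\Big\|\sum a_iz_i\Big\|_Y.$$
Taking the supremum over $d$ yields $\|\sum a_iz_i\|_Y\ge\gamma\|a\|_X/4$.

Now take $n=Dk$, where $D\ge2/\gamma$ is a fixed power of two, and keep $k$ indices from $J$. Padding a vector of $\mathbb R^k$ with zeros to length $n$ changes its $X$-norm by a factor of at most $D$. This proves (3.3).

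For $Y=L_b$, (3.3) gives $|z_i|_b\asymp\varphi_X(1/k)$, and hence $\|a\|_X\asymp k^{1/b}\varphi_X(1/k)|a|_b$. The choice $a=1$ shows that $k^{1/b}\varphi_X(1/k)\asymp1$. So $X=L_b$. ∎

## 4. Main results: rigidity.

**Proposition 4.1.** *Let $Z\prec X\prec Y$ be r.i. spaces with $Z\ne L_2$ and $X\ne L_2$. Suppose that, as $k$ runs through the powers of two,*
$$\liminf_{k\to\infty}\kappa_Y(k)\,\varphi_Z(1/k)=0.\tag{4.1}$$
*Then $X=Y$.*

**Proof.** Let $c_0$ and $c$ be the constants in $Z\prec X$ and $X\prec Y$.

*Step 1. Small events carry little trace.* We find $\alpha>0$ such that, for all large $n$, every $X$-system of length $n$ in $Y$ satisfies
$$\mathbf E\,1_A\sum_if_ig_i\le c/2\qquad\text{whenever }\mathbf P(A)\le\alpha.\tag{4.2}$$

Apply Lemma 3.2 to $Z$ with $\delta=cc_0/8$. By (4.1), choose a power of two $k\ge n_0$ and then $\alpha>0$ with
$$2M\kappa_Y(k,\alpha)\varphi_Z(1/k)\le\delta.$$
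Consider a $Z$-system $(\tilde f_j,\tilde g_j)$ of length $k$ in $Y$, supported on an event of probability at most $\alpha$. Since $\|\tilde f_j\|_Y\le\varphi_Z(1/k)$,
$$\sum_j\mathbf E\tilde f_j\tilde g_j\le\delta+M\big\|\max_j|\tilde f_j|\big\|_Y\,\|S_{\tilde g}\|_{Y'}\le cc_0/4.\tag{4.3}$$

Take a $Z$-system of length $k$ in $X$ with trace at least $c_0$, and let $U_0,V_0$ be its operators. By (2.1), $\tau(V_0\mathbf E_nU_0)\ge c_0/2$ for large $n$.

Let $U,V$ be the operators of the $X$-system in (4.2). A signed permutation $\sigma$ is an isometry of $X_n$. Therefore
$$1_AU\sigma\mathbf E_nU_0:Z_k\to Y,\qquad V_0\sigma^{-1}V1_A:Y\to Z_k$$
define a $Z$-system supported on $A$, to which (4.3) applies.

For every $n\times n$ matrix $Q$, the average of $\sigma^{-1}Q\sigma$ over all signed permutations is $\tau(Q)$ times the identity. Averaging the traces of these $Z$-systems gives
$$\tau(V1_AU)\,\tau(V_0\mathbf E_nU_0)\le cc_0/4.$$
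This proves (4.2).

*Step 2. Comparison of the norms.* This step follows the method of [9]. Take an $X$-system of large length $n$ with trace at least $c$. Put $R=4/\alpha$ and $A=\{S_f+S_g>R\}$. Then $\mathbf P(A)\le\alpha$, and (4.2) gives
$$\mathbf E\,1_{A^c}\sum_if_ig_i\ge c/2.\tag{4.4}$$

Apply Lemma 3.2, with $\delta=c/4$, to the system restricted to $A^c$. We obtain
$$\mathbf E\,1_{A^c}\max_i|f_ig_i|\ge2\gamma$$
with $\gamma>0$ independent of $n$. On $A^c$ the maximum is at most $R^2$. So the part of $A^c$ where it is at least $\gamma$ has probability at least $\beta=\gamma/R^2$.

Split this part into events $B_i$ with $|f_ig_i|\ge\gamma$ on $B_i$. On $B_i$ both $|f_i|$ and $|g_i|$ are at least $\gamma/R$. With $K=2R/\gamma$, (3.1) yields
$$\Big\|\sum a_i1_{B_i}\Big\|_Y\le K\|a\|_X,\qquad\Big\|\sum a_i1_{B_i}\Big\|_{Y'}\le K\|a\|_{X'}.\tag{4.5}$$
Apply both inequalities to a coordinate vector and multiply them. This gives $\mathbf P(B_i)\le K^2/n$. Since $\sum\mathbf P(B_i)\ge\beta$, at least $\beta n/(2K^2)$ indices satisfy $\mathbf P(B_i)\ge\beta/(2n)$. So, for a fixed power of two $D$, at least $n/D$ of the events have probability at least $1/(Dn)$.

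A step function $a\in\mathbb R^n$ is a sum of $D^2$ functions, each of which takes $n/D$ of the values $a_i$ on sets of probability $1/(Dn)$ and vanishes elsewhere. By rearrangement invariance, (4.5) bounds each summand. Hence
$$\|a\|_Y\le D^2K\|a\|_X,\qquad\|a\|_{Y'}\le D^2K\|a\|_{X'}.$$
By duality the second inequality gives $\|a\|_X\le D^2K\|a\|_Y$. Thus $X=Y$. ∎

**Theorem 4.1.** *Let $\psi\in\Psi(b)$, $1<b\le\infty$, and let $Y=G\psi$. Let $X$ be an r.i. space such that each of $X,Y$ is a coarse retract of the other. This holds in particular if they are quasi-isometric. Then $X=Y$.*

*The same is true for every r.i. space $Y$ satisfying (4.1) with $Z=Y$. This includes $L(N_\psi)$ and $W\psi$ for proper $\psi$.*

**Proof.** By Lemma 3.1, $Y\prec X\prec Y$. If either space is $L_2$, then so is the other, by Lemma 3.3. Suppose neither is. If $Y=L_b$, Lemma 3.3 gives $X=Y$. In the remaining cases apply Proposition 4.1 with $Z=Y$, using Lemma 2.1 for the spaces generated by $\psi$. ∎

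Thus the generating function can be recovered from the metric alone.

**Corollary 4.1.** *Let $\psi_i\in\Psi(b_i)$, $i=1,2$, be proper. The spaces $G\psi_1$ and $G\psi_2$ are quasi-isometric if and only if $b_1=b_2$ and $\psi_1\asymp\psi_2$.*

**Proof.** Sufficiency is clear. Conversely, Theorem 4.1 gives $G\psi_1=G\psi_2$.

Let $p$ lie to the right of a minimum point of $\psi_1$. Then $h_1$ has a subgradient $y\ge0$ at $p$. The variable $e^y1_{[0,t]}$ with $t=e^{-h_1^*(y)}$ has $G\psi_1$-norm 1 and $L_p$-norm $\psi_1(p)$. So $\psi_1(p)\le C\psi_2(p)$ if also $p<b_2$.

This excludes $b_1<b_2$. Symmetry, and continuity on the remaining compact interval, finish the proof. ∎

For $b=\infty$ a retraction in one direction is almost enough. The role of Gaussian variables below parallels Raynaud's theorem for separable spaces [16].

**Theorem 4.2.** *Let $\psi\in\Psi(\infty)$ be proper, and let $Y$ be one of $L(N_\psi)$, $G\psi$, $W\psi$. An r.i. space $X$ is a coarse retract of $Y$ exactly in the following cases:*

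1. *$X=Y$;*
2. *$X=L_\infty$;*
3. *$X=L_2$ and $\inf_p\psi(p)/\sqrt p>0$.*

*In each case $X$ is isomorphic to a complemented subspace of $Y$.*

**Proof.** Integration of the tail gives
$$|\xi|_{p/2}\le2|\xi|_{(p)}\le2\psi(p)\|\xi\|_Y,\qquad p\ge2.\tag{4.6}$$

*Necessity.* By Lemma 3.1, $X\prec Y$. If $X\ne L_2,L_\infty$, then $\varphi_X(0+)=0$ while $\kappa_Y\le2$. Proposition 4.1 with $Z=X$ gives $X=Y$.

Let $X=L_2$, and follow the proof of Proposition 4.1 with $Z=L_2$. Up to (4.4), the assumptions $Z,X\ne L_2$ were used only for (4.3). We obtain that bound differently.

Given $k$, choose $\alpha$ with $\kappa_Y(2^k,\alpha)\le3$. Then $\sum_j|\tilde f_j|=\max_\pm|\sum_j\pm\tilde f_j|$ has norm at most 3, and $\max_j|\tilde f_j|$ has norm at most $3k^{-1/2}$. The function $S_{\tilde f}$ is at most the geometric mean of these two functions, so its norm is at most $3k^{-1/4}$. The trace is therefore at most $6k^{-1/4}$, which is below $cc_0/4$ for large $k$.

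So (4.4) holds, and it implies $\mathbf ES_f\ge c/(2R)$. Let $\zeta_i$ be independent standard Gaussian variables on another probability space, and put $q=p/2\ge1$. Apply (4.6) to $\sum\zeta_if_i$, raise to the power $q$, and average:
$$|\zeta_1|_q^q\,\mathbf ES_f^q\le(2\psi(p))^q\,\mathbf E\Big(\frac1n\sum_{i\le n}\zeta_i^2\Big)^{q/2}.$$
The last expectation tends to 1 as $n\to\infty$. Hence $\psi(p)\ge c|\zeta_1|_{p/2}/(4R)\ge c'\sqrt p$.

*Sufficiency.* If $\psi(p)\ge c'\sqrt p$, then $N_\psi(u)\le e^{Cu^2}$, so Gaussian variables belong to $Y$. Also $Y\subset L_2$ by (4.6). The orthogonal projection onto the closed span of a sequence of independent standard Gaussian variables is therefore bounded on $Y$, and its range is isomorphic to $L_2$.

Finally, (2.3) gives $N_\psi(u/2)/N_\psi(u)\to0$. For $j\ge1$ choose $u_j$ with $N_\psi(u_j)\ge2^j$ and $N_\psi(u_j/2)\le2^{-j}N_\psi(u_j)$. Take disjoint events $A_j$ of probability $1/N_\psi(u_j)$. Each $u_j1_{A_j}$ has norm 1 in $Y$, and their sum has norm at most 2 by (2.2). So $Y$ contains a copy of $\ell_\infty$. This copy is complemented, because $\ell_\infty$ is injective, and it is isomorphic to $L_\infty$ [15]. ∎

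**Example 4.1.** The sub-Weibull spaces, generated by $\psi(p)=p^{1/m}$ with $m>0$, are distinct for distinct $m$. By Theorem 4.2, none is a coarse retract of another. In particular the spaces of subgaussian and of subexponential variables are not uniformly homeomorphic.

**Example 4.2.** For $b<\infty$ and $\theta>0$, the function $\psi(p)=((b-1)/(b-p))^{\theta/p}$ generates the classical grand Lebesgue space $L^{b),\theta}$. By Corollary 4.1, both $b$ and $\theta$ are quasi-isometric invariants.

## 5. Main results: limits of the equivalence with tail and Orlicz norms.

Theorem 4.1 reduces questions about quasi-isometries to questions about equality of spaces. For Marcinkiewicz spaces the latter were studied by Astashkin and Lykov [1]. We include the elementary computations that are needed and claim no novelty for them.

**Theorem 5.1.** *For proper $\psi\in\Psi(b)$ the following are equivalent:*

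1. *$G\psi$ is quasi-isometric to some tail space;*
2. *$b=\infty$ and $\ln\psi(p)\le e^{Cp}$ for some $C>0$ and all $p\ge1$;*
3. *$L(N_\psi)=G\psi=W\psi$.*

**Proof.** For $k=0,1,\dots$ let $p_k$ attain the supremum defining $h^*(k)$. It exists because $\psi$ is proper and continuous. We have $h^*(0)=0$ and
$$p_k(j-k)\le h^*(j)-h^*(k)\le p_j(j-k).\tag{5.1}$$
In particular $p_k$ is nondecreasing. The left inequality holds for real $j$ as well.

*1 implies 2.* By Theorem 4.1, $G\psi$ is itself a tail space. Put
$$t_k=e^{-h^*(k)},\qquad\xi_k=e^k1_{[0,t_k]},\qquad\xi=\sup_k\xi_k.\tag{5.2}$$
Then $\|\xi_k\|_{G\psi}\le1$ and $T_\xi=\sup_kT_{\xi_k}$. By (1.2), $S=\|\xi\|_{G\psi}$ is finite. Clearly $S\ge1$.

By (5.1), $\mathbf P(\xi=e^j)=t_j-t_{j+1}\ge t_j/2$. Therefore
$$\sum_je^{pj-h^*(j)-h(p)}\le2S^p.$$
Take $p=p_k$, keep the terms with $k<j\le k+m$, and use (5.1). This gives
$$m\exp\big(-m(p_{k+m}-p_k)\big)\le2S^{p_k}.$$

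Fix a positive integer $r$ and let $m=\lceil2eS^r\rceil$. Whenever $p_k\le r$, we get $p_{k+m}\ge p_k+1/m$. Hence $p_k>r$ for $k=rm^2$. Since $r$ is arbitrary, $b=\infty$.

For this $k$, the inequality $h^*(k)\ge0$ gives $\ln\psi(p_k)\le rm^2$. Since $h$ is convex, the sublevel sets of $\psi$ are intervals, so $\psi$ is nondecreasing to the right of a minimum point. Thus $\ln\psi(r)\le rm^2$ for large $r$, and statement 2 follows.

*2 implies 3.* For large $k$ take $p=C^{-1}\ln(k/2)$. Then
$$p_kk\ge h^*(k)\ge p(k-e^{Cp})=pk/2,$$
so $p_k\ge\ln(k/2)/(2C)$.

Let $T_\eta\le1/N_\psi$ and put $s=4C$. Splitting at the levels $|\eta|=e^{k+s}$, we obtain
$$\mathbf EN_\psi(e^{-s-1}|\eta|)\le1+\sum_{k\ge0}e^{h^*(k)-h^*(k+s)}\le1+\sum_{k\ge0}e^{-sp_k}<\infty.$$
So $W\psi\subset L(N_\psi)$, and (2.2) gives statement 3.

*3 implies 1*, because $W\psi$ is a tail space. ∎

**Theorem 5.2.** *Let $\psi\in\Psi(b)$ be proper. Suppose either that $b<\infty$, or that $b=\infty$, $h\in C^2$ and $h''(p)^{1/p}\to\infty$. Then $G\psi$ is not a coarse retract of any Orlicz space on $[0,1]$.*

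**Proof.** Write $\|\cdot\|$ for the norm of $G\psi$. Suppose that $G\psi$ is a coarse retract of the Orlicz space with Young function $\Lambda$. Lemmas 2.1, 3.1 and 3.3 provide functions $z_1,\dots,z_k$ satisfying (3.3).

Put $\rho(t)=\sum_i\mathbf E\Lambda(t|z_i|)$. By disjointness, the average of $\mathbf E\Lambda(|\sum a_{\pi(i)}z_i|)$ over all permutations $\pi$ equals $\mathbf E\rho(|a|)$. So, for $a\in\mathbb R^k$,
$$\|a\|\le1/K\ \Rightarrow\ \mathbf E\rho(|a|)\le1,\qquad\|a\|>K\ \Rightarrow\ \mathbf E\rho(|a|)>1.$$

Let $m$ be a power of two. By the *mixture* of $m$ variables we mean a variable whose law is the average of their laws. The quantity $\mathbf E\rho(|a|)$ is linear in the law, and $k$ may be arbitrarily large. Hence a mixture of dyadic step functions of norm greater than $K$ has norm greater than $1/K$. Approximating indicators from below by dyadic ones, we conclude:

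(M) *Every mixture of $m$ multiples of indicators, each of norm 1, has norm at least $1/(2K^2)$.*

We contradict (M) in both cases.

*The case $b<\infty$.* Start with $q_0=1$. Given $q_{j-1}<b$, choose $\xi_j=1_{[0,t]}/\varphi(t)$ with $|\xi_j|_{q_{j-1}}\le1/m$. This is possible because $t^{1/q}/\varphi(t)\le\psi(r)t^{1/q-1/r}$ for $q<r<b$. Then choose $q_j\in(q_{j-1},b)$ such that $\psi(p)\ge m|\xi_j|_\infty$ for $p\ge q_j$.

The ratio $|\xi_j|_p/\psi(p)$ is at most 1 everywhere, and at most $1/m$ outside $(q_{j-1},q_j)$. These intervals are disjoint. So the mixture $\xi$ of $\xi_1,\dots,\xi_m$ satisfies $(|\xi|_p/\psi(p))^p\le2/m$ for every $p$. Thus $\|\xi\|\le(2/m)^{1/b}$, which tends to zero.

*The case $b=\infty$.* For a large integer $r$, let $m$ be the largest power of two with $m^2\le\min_{[r-1,r+2]}h''$. Then $m^{1/r}\to\infty$. For $1\le j\le m$ put
$$q_j=r+j/m,\qquad y_j=h'(q_j)>0,\qquad\xi_j=e^{y_j}1_{[0,\exp(-h^*(y_j))]}.$$
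We have $(|\xi_j|_p/\psi(p))^p=e^{-D_j(p)}$, where
$$D_j(p)=h(p)-h(q_j)-h'(q_j)(p-q_j)\ge\frac{m^2}2\min\big(|p-q_j|^2,|p-q_j|\big).$$
The bound follows from Taylor's formula when $|p-q_j|\le1$, and from convexity otherwise. Since $D_j(q_j)=0$, we have $\|\xi_j\|=1$.

Let $\xi$ be the mixture. For every $p$,
$$\sum_je^{-D_j(p)}\le1+\sqrt{2\pi}+me^{-m^2/2}\le5.$$
We use this for $p\le r+2$. For $p\ge r+2$ we have $p-q_j\ge p/(r+2)\ge1$, so $D_j(p)\ge m^2p/(2r+4)$. Therefore
$$\|\xi\|\le\max\big\{(5/m)^{1/(r+2)},\ e^{-m^2/(2r+4)}\big\},$$
which tends to zero as $r\to\infty$. ∎

By Theorem 5.1, a bound $\ln\psi(p)\le e^{Cp}$ guarantees the full equivalence (1.1). The constant $C$ cannot be replaced by any function tending to infinity.

**Corollary 5.1.** *Let $\omega(p)\to\infty$. There is a proper $\psi\in\Psi(\infty)$, with $\ln\psi(p)\le e^{p\omega(p)}$ for large $p$, such that $G\psi$ is neither quasi-isometric to a tail space nor a coarse retract of an Orlicz space on $[0,1]$.*

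**Proof.** Choose a continuous nondecreasing function $v\ge0$ with $v(p)\to\infty$ and $v(p)\le\omega(p)/2$ for large $p$. Define $h$ by
$$h''(p)=e^{pv(p)},\qquad h(1)=h'(1)=0.$$
Then $\ln\psi(p)\le pe^{pv(p)}$, which gives the growth bound. Theorem 5.2 gives the assertion about Orlicz spaces. In particular statement 3 of Theorem 5.1 fails, and hence so does statement 1. ∎

**Counterexample.** Let $\psi(p)=\exp(p^p-1)$. Here $h''(p)\ge p^p$, so both conclusions of Corollary 5.1 hold for $G\psi$.

This example also bears on Theorem 4.1 of [12]. Its condition (4.3) is printed as $\sup_p[(h^*)'(p)]^{1/p}<\infty$. Our $\psi$ satisfies this, because $(h^*)'$ grows at most logarithmically. Yet the variable (5.2) has $T_\xi\le1/N_\psi$, and the proof of Theorem 5.1 shows that it does not belong to $G\psi$.

The saddle-point estimate (3.10) of [12], applied to $h^*$, involves the derivative of $h^{**}=h$. The intended condition is therefore presumably $h'(p)\le C^p$. By convexity this is equivalent to statement 2 of Theorem 5.1. In that form, the theorem of [12] cannot be extended to any further proper generating function, whatever tail space and quasi-isometry are used.

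## 6. Concluding remarks.

**A.** Interchanging $f_i$ and $g_i$ shows that $X\prec Y$ is equivalent to $X'\prec Y'$. So Theorem 4.1 also holds for the associates of the spaces named there, including the small Lebesgue spaces.

**B.** For proper $\psi$ with $b<\infty$, Theorems 5.1 and 5.2 restrict the possible answers to the question in [12, Section 6, C]. The correspondence sought there cannot be a quasi-isometry of $G\psi$ with a tail space or with an Orlicz space on $[0,1]$.

**C.** For Orlicz spaces we excluded retractions, while for general tail spaces we excluded only two-sided equivalences. Theorem 4.2 settles the one-sided question for the tail spaces $W\psi$ with $b=\infty$. We do not know whether $L^{b),\theta}$ is a coarse retract of some other tail space.
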